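# Which Beam Pairs to Measure in Sparse MIMO Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—** An analog transceiver observes a MIMO channel through one transmit beam and one receive beam at a time. The known bound of order $k^2\log(n_t/k)\log(n_r/k)$ on the number of measurements for $k$-sparse channels assumes that every transmit beam is paired with every receive beam. We ask which other sets of pairs will do, and we answer this for every set of pairs, viewed as a bipartite graph. With $n$ antennas at each end, suitable beams give the restricted isometry property (RIP) of order $k$ if and only if, up to constants, the graph has a matching of size $k\log(n/k)$. For unequal arrays, a weighted vertex cover number replaces the matching number. Over a wide range of parameters, this number also determines the best RIP constant up to a constant factor. A second covering number determines the best spark within a factor of eight.

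## I. Introduction

Millimeter-wave links use large antenna arrays, but their channels have few propagation paths. Compressed sensing (CS) can therefore estimate them from far fewer measurements than they have entries. With analog beamforming, a training protocol involves two choices. The first is the *beams*, that is, a codebook of precoders at the transmitter (TX) and a codebook of combiners at the receiver (RX). The second is the *schedule*, the set of precoder–combiner pairs that are measured.

Shabara, Koksal and Ekici [1] study the schedule that contains all pairs. Its sensing matrix is a Kronecker product, whose RIP constant is governed by those of its factors [2], [3]. They show that the RIP then requires $\Omega\big(k^2\log\frac{n_t}{k}\log\frac{n_r}{k}\big)$ measurements, where $k$ is the sparsity level and $n_t,n_r$ are the array sizes. They leave the dependence on the RIP constant open. In practice, however, a sweep may be cut short, lose pilots, or be split into blocks, and each of these produces a different schedule.

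Only particular schedules seem to have been analyzed. The work closest to our question is [4], which uses coherence to compare reusing the same combiners for every precoder with changing them. If both beams are redrawn in every slot, the sensing matrix has independent rows. General theorems then give the RIP [5, Ch. 12] or subspace embeddings [6] with extra logarithmic factors, and give $\ell_1$ recovery at the unstructured rate without the RIP [7]. For noise-free identification, staircase-shaped sets of product measurements appear in hyperbolic codes [8], and the generic rank of sets of product vectors is studied in [9]. We know of no criterion, for either the RIP or the spark, that applies to an arbitrary schedule.

In this paper, we give both criteria. For each schedule $E$ we define a weighted vertex cover number $\tau(E)$, computable by one maximum flow. We show that $E$ supports the RIP of order $k$ precisely when $\tau(E)$ is at least of order $k$. Under mild conditions, the best RIP constant is $\Theta\big(\min\{1,\sqrt{k/\tau(E)}\}\big)$. The bound of [1] is the case of a complete graph, and we obtain its dependence on the RIP constant as a consequence. We then show that the best spark is governed by a different covering number, which can be quadratically larger than the matching number.

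*Notations:* We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $e_p$ is a standard basis vector. A subscript that is a set restricts a vector to those entries, or a matrix to those rows. A vector or matrix is $k$-sparse if it has at most $k$ nonzero entries. The letter $C$ denotes an absolute constant that may change from line to line.

## II. System Model

We use the single-tap model of [1]. The channel is $Q=U_rXU_t^H$, where $U_r$ and $U_t$ are unitary DFT matrices and the angular channel $X\in\mathbb C^{n_r\times n_t}$ is sparse. As in [1], the arrays are polynomially larger than the sparsity level. For a fixed $\epsilon\in(0,1]$, we assume throughout that
$$n_t,n_r\ge\max\{3,k^{1+\epsilon}\}.\tag{1}$$
Thus $n/k\ge n^{\epsilon/2}$ for $n\in\{n_t,n_r\}$, so $\log(n/k)$ and $\log n$ have the same order.

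The RX has combiners $w_1,\dots,w_{m_r}$ and the TX has precoders $f_1,\dots,f_{m_t}$. Apart from noise, measuring the pair $(i,j)$ returns
$$w_i^HQf_j=a_i^TXb_j,\qquad a_i^T=w_i^HU_r,\quad b_j=U_t^Hf_j .$$
Both ends have phase shifters and variable-gain amplifiers, so the *beams* $a_i$ and $b_j$ are arbitrary complex vectors.

A *schedule* is a nonempty set $E\subseteq[m_r]\times[m_t]$, which we regard as a bipartite graph on the combiners and precoders. It takes $m=|E|$ measurements, and its sensing map is
$$\Phi(X)=\big(a_i^TXb_j\big)_{(i,j)\in E}.$$
A beam keeps the same gain in all the pairs that contain it. Individual pairs cannot be reweighted.

**Special Cases:** The *full sweep* $E=[m_r]\times[m_t]$ is the schedule of [1]. A *$d$-forest* is a schedule in which each precoder occurs at most once and each combiner at most $d$ times. A $1$-forest is a matching.

## III. Problem Formulation

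We recall the two CS criteria used in [1], and then pose our question for each.

### A. Compressed Sensing Background

**Definition III.1.** The *spark* of a linear map is the smallest number of nonzero entries in a nonzero element of its kernel. It is infinite if the map is injective.

**Definition III.2.** The *RIP constant* $\delta_k(\Phi)$ is the supremum of $\big|\|\Phi(X)\|^2-1\big|$ over all $k$-sparse $X$ with $\|X\|_F=1$. The same definition applies to a matrix acting on vectors.

Noise-free measurements distinguish all $k$-sparse channels exactly when the spark exceeds $2k$. A small $\delta_{2k}$ guarantees stable recovery by $\ell_1$ minimization [5]. We state our results at order $k$. For a channel with $k$ paths, they should be applied at order $2k$.

### B. The Problem

We fix the schedule and allow any choice of beams. We want to determine
$$\delta^\star(E,k)=\inf_{\{a_i\},\{b_j\}}\delta_k(\Phi)$$
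from the graph $E$ alone. We also want to decide whether some choice of beams gives $\operatorname{spark}(\Phi)>k$.

## IV. Covering Bounds for Schedules

### A. Main Results: A Tight Covering Bound

**Covering Number:** For a set $I$ of combiners and a set $J$ of precoders, let $u(I,J)$ be the number of pairs $(i,j)\in E$ with $i\notin I$ and $j\notin J$. We call $(I,J)$ a *cover* if $u(I,J)=0$, and define
$$\tau(E)=\min_{\text{covers }(I,J)}\left\{\frac{|I|}{\log n_r}+\frac{|J|}{\log n_t}\right\}.$$
If $n_t=n_r=n$, König's theorem gives $\tau(E)=\nu(E)/\log n$, where $\nu(E)$ is the size of a largest matching in $E$.

The lower bound rests on two facts. One side of any cover carries half of the measured energy, and a few rows cannot carry that much energy without amplifying some sparse vector.

**Lemma 1.** *Let $\delta_k(\Phi)\le\delta<1$, and let $(I,J)$ be a cover. After possibly exchanging the roles of TX and RX, there is a matrix $M\in\mathbb C^{m_r\times n_r}$ with $\delta_k(M)\le\delta$ and $\|M_I\|_F^2\ge(1-\delta)n_r/2$.*

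*Proof.* Summing $\|\Phi(e_pe_q^T)\|^2\ge1-\delta$ over all $p,q$ gives
$$\sum_{(i,j)\in E}\|a_i\|^2\|b_j\|^2\ge(1-\delta)n_rn_t .$$
Every pair meets $I$ or $J$, so we may assume that the pairs meeting $I$ contribute at least half of this sum. For some $q\in[n_t]$, the numbers $c_i=\sum_{j:(i,j)\in E}|b_{jq}|^2$ then satisfy $\sum_{i\in I}c_i\|a_i\|^2\ge(1-\delta)n_r/2$. Let $M$ have rows $\sqrt{c_i}\,a_i^T$. Since $\|Mx\|=\|\Phi(xe_q^T)\|$ for all $x$, we have $\delta_k(M)\le\delta$. ∎

**Lemma 2.** *Let $\mu,\beta>0$ and $\mu s\ge8\beta$. Suppose that $M\in\mathbb C^{r\times n}$ has $\|M\|_F^2\ge\mu n$, and that $\|Mx\|^2\le\beta\|x\|^2$ for all $s$-sparse $x$. Then*
$$r>\frac{\mu s}{8\beta}\log\frac{\mu n}{2\beta s}.$$

*Proof.* Every column has squared norm at most $\beta$. Hence at least $\mu n/(2\beta)$ columns $c$ have $\|c\|^2\ge\mu/2$. Put $z=4\beta/(\mu s)\le1/2$, and let $\theta$ be uniform on the unit sphere of $\mathbb C^r$. Each of these columns satisfies $|\theta^Hc|^2\ge z\|c\|^2\ge2\beta/s$ with probability $(1-z)^{r-1}\ge \mathrm e^{-2zr}$.

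On the other hand, any $s$ columns form a matrix of squared operator norm at most $\beta$. So for every $\theta$, fewer than $s$ columns satisfy $|\theta^Hc|^2\ge2\beta/s$. Taking expectations gives $\frac{\mu n}{2\beta}\mathrm e^{-2zr}<s$. ∎

**Theorem 3 (Main Theorem).** *Assume (1). Let $E$ be any schedule, and put*
$$\tau=\tau(E),\qquad \tau_0=\tfrac1{72}\min\{n_t/\log n_t,\;n_r/\log n_r\}.$$

*(a) Let $\delta\in(0,1)$ and $k\ge k_0(\delta,\epsilon)$. If some beams give $\delta_k(\Phi)\le\delta$, then $\tau\ge\epsilon(1-\delta)k/128$.*

*(b) Let $k\ge\max\{k_1(\epsilon),\log n_t,\log n_r\}$ and $\tau\le\tau_0$. Then all beams give $\delta_k(\Phi)\ge\min\big\{\tfrac12,\sqrt{\epsilon k/(3072\,\tau)}\big\}$.*

*(c) If $\tau\ge9k$, there are gains such that independent random sign beams with these gains satisfy $\mathbb E\,\delta_k(\Phi)\le C\sqrt{k/\tau}$.*

*In particular, in the range of (b), and with constants depending only on $\epsilon$,*
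$$\boxed{\;\delta^\star(E,k)=\Theta\Big(\min\Big\{1,\sqrt{k/\tau(E)}\Big\}\Big).\;}$$

*Proof of (a) and (b).* Take a cover $(I,J)$ attaining $\tau$, and take $M$ from Lemma 1. Write $n=n_r$, so that $|I|\le\tau\log n$.

For (a), choose $k_0$ so that $k\ge32/(1-\delta)$ and $n^{\epsilon/4}\ge8/(1-\delta)$. Apply Lemma 2 to $M_I$ with $s=k$, $\beta=2$ and $\mu=(1-\delta)/2$. It gives
$$\tau\log n\ge|I|>\frac{(1-\delta)k}{32}\log\frac{(1-\delta)n}{8k}\ge\frac{\epsilon(1-\delta)k}{128}\log n .$$

For (b), we may assume that $\delta=\delta_k(\Phi)\le1/2$. We start from the trace comparison behind the classical bound $m=\Omega(k/\delta^2)$ [5, Ch. 6]. Put $r=\tau\log n\le n/72$, $\Gamma=M^HM$ and $\Gamma'=M_I^HM_I$. Then $\Gamma\succeq\Gamma'\succeq0$, and $\Gamma'$ has rank at most $r$ and trace at least $n/4$. Therefore
$$\|\Gamma\|_F^2\ge\|\Gamma'\|_F^2\ge \frac{n^2}{16r}.$$
The diagonal of $\Gamma$ contributes at most $9n/4\le n^2/(32r)$. So the off-diagonal entries contribute at least $n^2/(32r)$.

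Let $s=\lfloor k/2\rfloor\ge k/3$. Averaging over all sets $S\subseteq[n]$ of size $s$, we find one whose off-diagonal block satisfies
$$\|\Gamma_{S,S^c}\|_F^2\ge\mu(n-s),\qquad\mu=\frac{s}{32r}.$$
By the RIP, any $s$ columns of this block form a matrix of operator norm at most $\delta$.

Put $\eta=\epsilon/1024$ and $\beta=\eta s/\tau$, and suppose that $\delta^2\le\beta$. We have $\mu/\beta=1/(32\eta\log n)$ and $s\ge\frac13\log n$, so $\mu s\ge8\beta$. The block has $s$ rows, and Lemma 2 gives
$$s>\frac{s}{256\eta\log n}\log\frac{n-s}{64\eta s\log n}\ge\frac{4s}{\epsilon\log n}\log\frac{n}{k\log n}.$$
Choose $k_1\ge2$ so that $\log n\le n^{\epsilon/4}$ for all $n\ge k_1$. The right side is then at least $s$, a contradiction. Hence $\delta^2>\beta\ge\epsilon k/(3072\tau)$. ∎

Part (c) is proved next. The boxed formula follows from (b), (c) and the bound $\delta^\star\le1$ given by zero beams.

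### B. Tightness of the Covering Bound

We first treat $d$-forests, and then choose gains that make an arbitrary schedule an average of $d$-forests. Let $\xi_i\in\{\pm1\}^{n_r}$ and $\zeta_j\in\{\pm1\}^{n_t}$ be independent uniform sign vectors.

**Lemma 4 (RIP of Forests).** *Let $d$ be a positive integer with $n_t\le n_r^d$, and let $L_0=\lceil d\log n_r\rceil$. Let $F$ be a $d$-forest with $N\ge kL_0$ pairs. Then $\Phi_F(X)=N^{-1/2}(\xi_i^TX\zeta_j)_{(i,j)\in F}$ satisfies*
$$\mathbb E\,\delta_k(\Phi_F)\le C\sqrt{kL_0/N}.$$

The rows of $\Phi_F$ are dependent when $d>1$. Their tails are also only subexponential, which in general costs a second logarithm in the RIP [10]. The proof, given in Appendix A, avoids this loss by using the boundedness of the entries.

**Lemma 5 (Power Allocation).** *Suppose that $E$ contains a $d$-forest with $2N\ge2$ pairs. Then there are powers $P_i,P'_j>0$ and a random $d$-forest $F\subseteq E$ with exactly $N$ pairs such that*
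$$\mathbb P\{(i,j)\in F\}=NP_iP'_j\quad\text{for all }(i,j)\in E.$$

This is a capacitated form of the link between matchings and matrix scaling [11], [12]. It is proved in Appendix B.

*Proof of Theorem 3(c).* By symmetry, assume that $n_t\ge n_r$. Let $d=\lceil\log n_t/\log n_r\rceil$, so that $n_t\le n_r^d$ and $L_0\le3\log n_t$.

Join a source to each combiner with capacity $d$, join each precoder to a sink with capacity $1$, and give the pairs of $E$ infinite capacity. The integral flows in this network are the $d$-forests in $E$. The finite cuts are the covers, and they have capacity $d|I|+|J|\ge\tau\log n_t$. By the max-flow min-cut theorem, Lemma 5 applies with
$$N=\lfloor\tfrac12\tau\log n_t\rfloor\ge\tfrac13\tau\log n_t\ge kL_0 .$$

Take $a_i=\sqrt{P_i}\,\xi_i$ and $b_j=\sqrt{P'_j}\,\zeta_j$, with $F$ independent of the signs. For every $X$,
$$\|\Phi(X)\|^2=\sum_{(i,j)\in E}P_iP'_j\,|\xi_i^TX\zeta_j|^2=\mathbb E_F\|\Phi_F(X)\|^2 .$$
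Hence $\delta_k(\Phi)\le\mathbb E_F\,\delta_k(\Phi_F)$. Averaging over the signs and applying Lemma 4 finishes the proof, since $kL_0/N\le9k/\tau$. ∎

In the next two examples, $k$ is as in Theorem 3(b), $\delta\le1/4$ and $k/\delta^2\le\tau_0$. In this range, the RIP constant $\delta$ is attainable if and only if $\tau(E)$ is at least of order $k/\delta^2$.

**Example 1 (Full sweep).** Every cover contains all the combiners or all the precoders. So $\tau=\min\{m_r/\log n_r,\;m_t/\log n_t\}$, and the shortest full sweep has
$$m=\Theta\Big(\delta^{-4}k^2\log\frac{n_t}{k}\log\frac{n_r}{k}\Big).$$
This answers, in the stated range, the question on $\delta$ left open in [1].

**Example 2 (Shortest schedule).** Let $n_t\ge n_r$. The combiners in use form a cover, and so do the precoders in use. Every schedule therefore needs $\Omega(\delta^{-2}k\log n_r)$ combiners and $\Omega(\delta^{-2}k\log n_t)$ precoders, and at least that many measurements.

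Now give each of $m_r$ combiners its own $\lceil\log n_t/\log n_r\rceil$ precoders. This schedule has $\tau=m_r/\log n_r$, so it meets all three bounds at once, with $m=\Theta(\delta^{-2}k\log\frac{n_tn_r}{k})$. The product form of the bound in [1] thus comes from the full sweep, and the analog hardware does not force it.

### C. Spark of a Schedule

For the spark, the two sides of a cover multiply, and pairs may be left uncovered at unit cost. Define
$$\sigma(E)=\min_{I,J}\big\{(|I|+1)(|J|+1)+u(I,J)\big\},$$
where $I$ and $J$ range over all sets of combiners and precoders.

**Lemma 6.** *Let $\sigma(E)\ge4k$, and let $\rho_1,\rho_2,\dots$ be positive integers with sum $k$. Then there are disjoint sets of combiners $\mathcal C_1,\mathcal C_2,\dots$ such that each $\mathcal C_p$ has at least $\rho_p$ neighboring precoders in $E$.*

The proof is given in Appendix C. The next theorem needs only $k\le\min\{n_t,n_r\}$ in place of (1).

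**Theorem 7.** *If $\sigma(E)\le k/2$, then all beams give $\operatorname{spark}(\Phi)\le k$. If $\sigma(E)\ge4k$, then almost all beams give $\operatorname{spark}(\Phi)>k$.*

*Proof.* Suppose that $(I,J)$ attains $\sigma(E)\le k/2$, and write $u=u(I,J)$. Put
$$s=2|I|+1,\qquad t=|J|+1+\lfloor u/(|I|+1)\rfloor .$$
Then $st\le2\sigma(E)\le k$. The vectors $x$ supported on $[s]$ with $a_i^Tx=0$ for all $i\in I$ form a space of dimension at least $|I|+1$. The vectors $y$ supported on $[t]$ with $b_j^Ty=0$ for all $j\in J$ form a space of dimension greater than $u/(|I|+1)$. So the matrices $xy^T$ span a space of dimension greater than $u$. Only the $u$ uncovered pairs can be nonzero on this space. It therefore contains a nonzero element of $\ker\Phi$, and that element is $st$-sparse.

Now let $\sigma(E)\ge4k$. Fix a support $S$ of size $k$, with $\rho_p$ entries in row $p$, and apply Lemma 6 to its nonempty rows. Set $a_i=e_p$ for $i\in\mathcal C_p$, and set $b_{jq}=1/(j+q)$. Every square submatrix of this Cauchy matrix is invertible. Row $p$ has $\rho_p$ unknowns and is measured against at least $\rho_p$ distinct precoders, so $\Phi$ is injective on the matrices supported on $S$.

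Thus some $k\times k$ minor of the columns of $\Phi$ indexed by $S$ is a nonzero polynomial in the beams. There are finitely many supports, so almost all beams make all these polynomials nonzero. ∎

**Example 3 (Spark without RIP).** Let $n_t=n_r=n\ge K^2$ and $E=\{(i,j):ij\le K\}$, the shape used in hyperbolic codes [8]. The first $\lfloor\sqrt K\rfloor$ beams on each side form a cover. By Theorem 3(a), any fixed RIP constant is attainable only at order $O(1+\sqrt K/\log n)$.

However, $\sigma(E)\ge K/8$. To see this, put $s=|I|+1$ and $t=\lfloor K/(2s)\rfloor$. If $s(|J|+1)\le K/4$, then at least $st/2\ge K/8$ pairs of the rectangle $[2s]\times[t]\subseteq E$ are uncovered. By Theorem 7, almost all beams have spark of order $K$. The gap between $\sigma$ and the matching number is never more than quadratic, since a minimum cover gives $\sigma(E)\le(\nu(E)/2+1)^2$.

*Remark.* The sharp dependence on the RIP constant is established only in the range of Theorem 3(b). Also, stable recovery can hold without the RIP [7]. Such a schedule must satisfy the necessary condition in Theorem 7, but we do not characterize these schedules.

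## V. Conclusion

We determined, up to constant factors, which sets of beam pairs meet each of the two standard criteria for sparse MIMO channel estimation. The RIP is governed by the weighted cover number $\tau(E)$, which for equal arrays is the matching number divided by $\log n$. Random sign beams with suitable gains attain this limit on every schedule. The spark is governed by $\sigma(E)$, and almost all beams attain that limit. The full sweep needs quadratically many measurements because a complete bipartite graph has at least quadratically many edges for its matching number.

## Appendix A: Proof of Lemma 4

We use three standard facts.

* **Bernstein's inequality** [13, Ch. 2]. Let $\gamma_i$ be independent variables, each the inner product of a uniform sign vector with a real unit vector. Then $\mathbb E\,\mathrm e^{\gamma_i^2/4}\le\sqrt2$. For any weights $v_i\ge0$ and any $\lambda>0$, with probability at least $1-2\mathrm e^{-\lambda}$,
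$$\Big|\sum_iv_i(\gamma_i^2-1)\Big|\le C\big(\|v\|\sqrt\lambda+\lambda\max_iv_i\big).$$
* **Nets** [13, Ch. 4]. The unit sphere of $\mathbb R^s$ has a $\frac12$-net of size at most $5^s$ and a $\frac14$-net of size at most $9^s$. The supremum of a seminorm is at most twice its maximum on the first net. The same holds for the absolute value of a quadratic form on the second.
* **Talagrand's inequality** [14, Sec. 4.1]. If $\xi$ is a uniform sign vector and $\mathcal K$ is a closed convex set with $\mathbb P\{\xi\in\mathcal K\}\ge\frac12$, then $\mathbb P\{\operatorname{dist}(\xi,\mathcal K)^2>16\lambda\}\le2\mathrm e^{-\lambda}$.

As in [10], we treat the largest measurements separately from the rest. The main work is in Step 3.

Number the pairs of $F$ by $\ell\in[N]$. Let row $\ell$ of $A\in\{\pm1\}^{N\times n_r}$ and row $\ell$ of $B\in\{\pm1\}^{N\times n_t}$ be the two sign vectors of pair $\ell$. Then $B$ has independent entries and is independent of $A$. The vector $\xi_i$ occurs $d_i\le d$ times as a row of $A$, and $\sum_id_i=N$.

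The beams are real, so it suffices to consider real $X$. Below, $X$ is $k$-sparse with $\|X\|_F=1$, and its column $x_q$ has $k_q$ nonzero entries. Define
$$Z_\ell=\sum_q(Ax_q)_\ell B_{\ell q},\qquad\text{so that }|Z_\ell|\le\sum_{p,q}|X_{pq}|\le\sqrt k .$$
Fix an integer $L\ge L_0$ with $D=kL\le N$, and put $H(j)=j\log(\mathrm eN/j)$. Note that $1\le\log n_r\le L/d$, and that $k$ and $n_t$ are at most $\mathrm e^L$.

**Step 1: The combiners.** We claim that, with probability at least $1-3\mathrm e^{-L/d}$, the following hold for every $s\le k$, every real $s$-sparse unit vector $x$ and every nonempty $T\subseteq[N]$:
$$\big|\|Ax\|^2-N\big|\le C\sqrt{ND},\tag{2}$$
$$\|(Ax)_T\|^2\le C_1\big(H(|T|)+sL\big).\tag{3}$$
Here $C_1$ is an absolute constant.

Put $\gamma_i=\xi_i^Tx$, so that $\|Ax\|^2=\sum_id_i\gamma_i^2$ and $\sum_id_i^2\le dN$. Apply Bernstein's inequality with $\lambda=5kL/d$ to the at most $(9n_r)^k\le\mathrm e^{4kL/d}$ net points. This gives (2), except with probability $2\mathrm e^{-L/d}$.

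If $|T|<d$, then (3) follows from $\|(Ax)_T\|^2\le sd\le sL$. For larger sets, fix an integer $h\ge1$, and put $j=hd$ and $\theta=4\max\{0,\log(N/j)\}$. Whenever $|T|\le j$,
$$\|(Ax)_T\|^2\le\theta j+Y,\qquad Y=\sum_id_i(\gamma_i^2-\theta)_+ .$$
We have $\mathbb E\,\mathrm e^{(\gamma_i^2-\theta)_+/4}\le1+\sqrt2\,\mathrm e^{-\theta/4}\le\mathrm e^{\sqrt2j/N}$. Since $d_i/d\le1$, Jensen's inequality and independence give $\mathbb E\,\mathrm e^{Y/(4d)}\le\mathrm e^{\sqrt2h}$. So $Y\le12j+16sL$, except with probability $\mathrm e^{-h-4sL/d}$.

Take a union bound over $h$, over $s$, and over the at most $(5n_r)^s\le\mathrm e^{3sL/d}$ net points. The total failure probability is at most $\mathrm e^{-L/d}$. The bound extends to all $x$, because $\max_{|T|\le j}\|(Ax)_T\|$ is a seminorm. Choosing $h$ with $|T|\le j\le2|T|$ gives (3).

For Steps 2–4, fix a matrix $A$ that satisfies (2) and (3).

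**Step 2: Removing the peaks.** Each column of $X$ has a decomposition $Ax_q=g_q+g'_q$ with
$$\|g'_q\|^2\le2C_1k_qL\|x_q\|^2,\qquad\|(g_q)_T\|^2\le4C_1H(|T|)\|x_q\|^2\ \text{ for all nonempty }T.\tag{4}$$

To see this, normalize $\|x_q\|=1$, and let $z_1\ge\dots\ge z_N$ be the magnitudes of the entries of $Ax_q$. Let $j$ be the largest index with $z_j^2>2C_1\log(\mathrm eN/j)$, and let $g'_q$ consist of the $j$ largest entries. If there is no such index, set $g_q'=0$. Otherwise $\|g'_q\|^2\ge2C_1H(j)$, and (3) gives $\|g'_q\|^2\le\frac12\|g'_q\|^2+C_1k_qL$. This is the first bound.

The $i$-th largest entry of $g_q$ has square at most $2C_1\log(\mathrm eN/i)$. The second bound follows from $\sum_{i\le t}\log(\mathrm eN/i)\le2H(t)$.

**Step 3: The largest measurements.** Let $R(X)$ be the Euclidean norm of the $D$ entries of $Z$ that are largest in magnitude. We claim that, with probability at least $1-4\mathrm e^{-L}$ over $B$,
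$$R(X)\le C\sqrt D\,\log(\mathrm eN/D)\quad\text{for all }X.\tag{5}$$
This is immediate for $k=1$, so let $k\ge2$. Put $h_0=\lceil\log_2k\rceil$ and $j_h=2^{h-1}L$ for $h\in[h_0]$. Then $D/2\le j_{h_0}<D$.

A *pattern of depth $h$* consists of disjoint sets $T_1,\dots,T_h\subseteq[N]$ with $|T_i|\le j_i$, a sign for each of their elements, and numbers $\mu_1,\dots,\mu_h\in\{1/k,2/k,\dots,1\}$. Its *test vector* $\omega$ equals $\pm\sqrt{\mu_i/j_i}$ on $T_i$, with the given signs, and is zero elsewhere. Since $\sum_{i\le h}H(j_i)\le4H(j_h)$, the number of patterns of depth $h$ is at most
$$\prod_{i\le h}k\,2^{j_i}\mathrm e^{H(j_i)}\le\mathrm e^{12H(j_h)}.$$

*Reduction to patterns.* Fix $X$ with $R=R(X)>0$, and let $Z_1^*\ge Z^*_2\ge\cdots$ be the magnitudes of the entries of $Z$. Let $T_h$ hold the indices whose ranks lie in $(j_h,\min\{2j_h,D\}]$, with the signs of $Z$. Let $\mu_h$ be $j_h(Z^*_{j_h})^2/R^2$, rounded up to a positive multiple of $1/k$.

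Monotonicity gives $\sum_hj_h(Z_{j_h}^*)^2\le2R^2$, so $\|\omega\|^2\le\sum_h\mu_h\le3$. The $L$ largest entries contribute at most $kL=D$ to $R^2$, and $|Z_\ell|\le R|\omega_\ell|$ on each $T_h$. Hence $R^2\le D+R\langle\omega,Z\rangle$, which gives
$$R\le\sqrt D+\langle\omega,Z\rangle.\tag{6}$$

*Correcting $B$ along a pattern.* For $G\in\mathbb R^{n_r\times n_t}$, let $\Psi(G)=\sum_{p,q}\cosh(\sqrt L\,G_{pq})$. For each pattern we construct matrices $G_0=0,G_1,\dots$. The matrix $G_h$ will depend only on the first $h$ levels of the pattern and on the rows of $B$ in $T_1\cup\dots\cup T_h$.

Given $G_{h-1}$ and $V\in[-1,1]^{T_h\times n_t}$, define
$$G(V)_{pq}=(G_{h-1})_{pq}+\sum_{\ell\in T_h}\omega_\ell A_{\ell p}V_{\ell q},$$
$$\mathcal K=\big\{V\in[-1,1]^{T_h\times n_t}:\Psi(G(V))\le2\mathrm e^{L\mu_h/2}\,\Psi(G_{h-1})\big\}.$$
The set $\mathcal K$ is closed and convex, and it is independent of $B_{T_h}$. Since $|A_{\ell p}|=1$, averaging over $B_{T_h}$ gives
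$$\mathbb E\,\Psi(G(B_{T_h}))=\Psi(G_{h-1})\prod_{\ell\in T_h}\cosh(\sqrt L\,\omega_\ell)\le\mathrm e^{L\mu_h/2}\,\Psi(G_{h-1}).$$
By Markov's inequality, $B_{T_h}\in\mathcal K$ with conditional probability at least $\frac12$. Let $V_h$ be the point of $\mathcal K$ nearest to $B_{T_h}$, and set $G_h=G(V_h)$ and $\Delta_h=B_{T_h}-V_h$. Every entry of $\Delta_h$ has magnitude at most $2$.

Apply Talagrand's inequality with $\lambda=13H(j_h)$, and take a union bound over the patterns of depth $h$ and then over $h$. Except with probability $\sum_h2\mathrm e^{-j_h}\le4\mathrm e^{-L}$, all patterns satisfy
$$\|\Delta_h\|_F^2\le208\,H(j_h)\quad\text{for all }h.\tag{7}$$

*Bounding the test.* Take the pattern used in (6). Since $\sum_h\mu_h\le3$,
$$\Psi(G_{h_0})\le2^{h_0}\mathrm e^{3L/2}n_rn_t\le2\mathrm e^{9L/2}.$$
So every entry of $G_{h_0}$ has magnitude at most $6\sqrt L$. By construction,
$$\langle\omega,Z\rangle=\langle G_{h_0},X\rangle+\sum_h\sum_q\sum_{\ell\in T_h}\omega_\ell\,(g'_q+g_q)_\ell\,(\Delta_h)_{\ell q}.$$
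The first term is at most $6\sqrt L\sqrt k=6\sqrt D$. For the terms with $g'_q$, we use (4) and the entrywise bound on $\Delta_h$. They contribute at most
$$2\|\omega\|\sum_q\|g'_q\|\le C\sqrt L\sum_q\sqrt{k_q}\,\|x_q\|\le C\sqrt D .$$
For the terms with $g_q$, we use (4), (7) and the Cauchy–Schwarz inequality. They contribute at most
$$\sum_hj_h^{-1/2}\Big(\sum_q\|(g_q)_{T_h}\|^2\Big)^{1/2}\|\Delta_h\|_F\le C\sum_h\sqrt{j_h}\log\frac{\mathrm eN}{j_h}\le C\sqrt D\log\frac{\mathrm eN}{D}.$$
Together with (6), this proves (5).

**Step 4: The remaining measurements.** Fix $X$. The $Z_\ell$ are independent sums of signs, with variances $v_\ell=\sum_q(Ax_q)_\ell^2$. Summing (2) and (3) over the columns of $X$ gives
$$\Big|\sum_\ell v_\ell-N\Big|\le C\sqrt{ND},\qquad\sum_{\ell\in T}v_\ell\le C_1\big(H(|T|)+D\big).$$
In particular, for $j\ge D$, the $j$-th largest variance is at most $2C_1\log(\mathrm eN/j)$.

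Let $T$ index the $D$ largest variances. This set does not depend on $B$. Outside $T$ we have $\max v_\ell\le C\log(\mathrm eN/D)$ and $\sum v_\ell^2\le CN$. Bernstein's inequality with $\lambda=6D$ gives
$$\Big|\sum_{\ell\notin T}(Z_\ell^2-v_\ell)\Big|\le C\big(\sqrt{ND}+D\log(\mathrm eN/D)\big).$$
Except with probability $2\mathrm e^{-D}$, this holds at all of the at most $(9n_rn_t)^k\le\mathrm e^{5D}$ net points $X$.

By (5) and the variance bound, the indices in $T$ contribute at most $CD\log^2(\mathrm eN/D)\le C\sqrt{ND}$ to both $\sum Z_\ell^2$ and $\sum v_\ell$. So $\big|\|Z\|^2-N\big|\le C\sqrt{ND}$ on the net, and hence for all $X$. Adding the failure probabilities of Steps 1, 3 and 4, we obtain
$$\mathbb P\big\{\delta_k(\Phi_F)>C\sqrt{kL/N}\big\}\le9\mathrm e^{-L/d}.\tag{8}$$

**Step 5: The expectation.** Let $K=\lfloor N/(kL_0)\rfloor\ge1$. For $h\in[K]$, taking $L=hL_0$ in (8) shows that $\delta_k(\Phi_F)>C\sqrt{h/K}$ with probability at most $9n_r^{-h}$. We also always have $\delta_k(\Phi_F)\le k\le n_r$. Since $n_r\ge3$,
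$$\mathbb E\,\delta_k(\Phi_F)\le\frac{C}{\sqrt K}\Big(1+9\sum_{h\ge1}3^{-h}\sqrt{h+1}\Big)+9\cdot3^{1-K}\le C\sqrt{kL_0/N}.\qquad∎$$

## Appendix B: Proof of Lemma 5

For $\phi\in[0,\infty)^{m_r}$ and $\psi\in[0,\infty)^{m_t}$, define
$$W=\sum_{(i,j)\in E}\mathrm e^{-\phi_i-\psi_j},\qquad \Lambda(\phi,\psi)=N\log W+d\sum_i\phi_i+\sum_j\psi_j .$$
Let $F_0\subseteq E$ be a $d$-forest with $2N$ pairs. The logarithm of $W$ is at least each exponent, and hence at least their average over $F_0$. Therefore
$$N\log W\ge-\frac12\sum_{(i,j)\in F_0}(\phi_i+\psi_j)\ge-\frac d2\sum_i\phi_i-\frac12\sum_j\psi_j .$$
It follows that $\Lambda$ tends to infinity on the nonnegative orthant, so it has a minimizer there. At the minimizer, all partial derivatives are nonnegative.

Put $P_i=\mathrm e^{-\phi_i}/W$, $P'_j=\mathrm e^{-\psi_j}$ and $z_{ij}=NP_iP'_j$ for $(i,j)\in E$. The derivative conditions and the definition of $W$ give
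$$\sum_jz_{ij}\le d,\qquad\sum_iz_{ij}\le1,\qquad\sum_{(i,j)\in E}z_{ij}=N .$$
Thus $z$ is a flow of value $N$ in the network of Section IV-B. With integer capacities, the flows of a given integer value form a polytope with integral vertices [15]. So $z$ is a convex combination of indicator vectors of $d$-forests with $N$ pairs. Its coefficients give the distribution of $F$. ∎

## Appendix C: Proof of Lemma 6

We use a weighted picking sequence, a device from fair division [16]. Index $p$ has a turn at each of the times $1/\rho_p,2/\rho_p,\dots$, with ties broken arbitrarily. At its turn, $p$ adds to $\mathcal C_p$ an unassigned combiner that brings the most new neighbors to $\mathcal C_p$. The process stops when all combiners are assigned. Number the combiners $1,2,\dots$ in the order in which they are picked.

Suppose that some $\mathcal C_p$ ends with a neighborhood $J$ of size less than $\rho_p$. Let $g_h$ be the number of new neighbors gained at the $h$-th turn of $p$, so that $\sum_hg_h=|J|$. Put $s=\lceil k/\rho_p\rceil$.

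The number of turns up to and including time $h/\rho_p$ is $\sum_{p'}\lfloor h\rho_{p'}/\rho_p\rfloor\le hs$. Hence, for $h\ge1$, any combiner whose number lies in $[hs,(h+1)s)$ was available at the $h$-th turn of $p$. By the greedy rule, it has at most $g_h$ neighbors outside $J$.

Let $I$ consist of the combiners numbered below $s$. Then $u(I,J)\le s\sum_hg_h=s|J|$, and
$$\sigma(E)\le s(|J|+1)+s|J|<2s\rho_p<2(k+\rho_p)\le4k .$$
This contradicts the hypothesis. ∎
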